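# Limits of adaptation in robust empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust versions of empirical risk minimization reach fast rates under heavy tails and contamination, but they are tuned with prior knowledge of the confidence level, the number of outliers or Bernstein's condition. We determine which collections of excess risk bounds a single estimator can satisfy, up to an absolute constant and the usual local complexity term. The answer is a complete class theorem. Every estimator is dominated, in all tail models and at all confidence and contamination levels at once, by an elimination procedure specified by one function, its truncation schedule. A collection of bounds is attainable as soon as every two of them are. For losses with $p$ moments, it follows that the rate $N^{-1/2}$ in general is compatible with fast rates under Bernstein's condition exactly up to order $N^{(p-2)/(2p-2)}$ outliers, and up to a confidence parameter larger by a factor $\log N$. In particular, no estimator has both the slow and the fast rates that Mathieu and Minsker obtained under two moments.

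## 1. Introduction

Empirical risk minimization has no tuning parameters, and for bounded losses it needs none. The same estimator is accurate at every confidence level, tolerates an unknown number of outliers, and speeds up when the problem is easy. Its robust counterparts for heavy-tailed losses have to be told how far to trust the data. The reason is that a few very large losses may be noise that should be ignored, or they may be the only evidence of a rare event that determines the risk. This paper finds the exact cost of having to make that choice without prior knowledge.

Let $X$ have distribution $P$, let $\mathcal F$ be a class of functions, and let $\ell$ be a nonnegative loss. The risk is $\mathcal L(f)=\mathbb E\,\ell(f(X))<\infty$. Let $f_*$ minimize it over $\mathcal F$, and define the excess risk and the centered excess loss by
$$\mathcal E(f)=\mathcal L(f)-\mathcal L(f_*),\qquad v_f=\ell(f)-\ell(f_*)-\mathcal E(f).$$
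Bernstein's condition with parameters $D>0$ and $\tau\in[0,1]$ states that $\mathbb Ev_f^2(X)\le D^2\mathcal E(f)^\tau$ for all $f$. We observe $X_1',\dots,X_N'$, obtained from an i.i.d. sample $X_1,\dots,X_N$ by an adversary who sees it and changes at most $\mathcal O$ points.

Mathieu and Minsker [14] minimize a robust estimate of the risk. They obtain the rate $N^{-1/2}$ for losses with bounded variance. Under Bernstein's condition with $\tau=1$, they bound the excess risk with probability $1-e^{-s}$ by a multiple of
$$\bar\delta+\frac{s}{N^{2/3}}+\Big(\frac{\mathcal O}{N}\Big)^{2/3},$$
where $\bar\delta$ measures the local complexity of $\mathcal F$. With four moments the exponent becomes $3/4$, and they give a two-step estimator with the bound $\bar\delta+C(s+\mathcal O)/N$ for all $s\le s_{\max}$, where $s_{\max}\to\infty$.

Each of these results has its own tuning, which depends on $\mathcal O$ and, for the two-step estimator, on $D$ and $\bar\delta$. Adaptation is left open in [14]. We ask which of these bounds can hold for the same estimator, and how large $s_{\max}$ and $\mathcal O$ can then be.

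### 1.1. Organization of the paper.

Section 1.3 defines the estimators, and Section 1.4 summarizes the results and related work. Section 2 characterizes the attainable bounds. Section 3 applies the characterization to the setting of [14]. The main proofs are in Section 4, and the calculations for the examples are in the appendix.

### 1.2. Notation.

We write $a_+=\max(a,0)$ and $a\wedge b=\min(a,b)$. The projection of $a$ onto $[-\lambda,\lambda]$ is $[a]_\lambda$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Let $\mathcal F(y)=\{f:\mathcal E(f)\le y\}$ and
$$\omega(y)=\mathbb E\sup_{f\in\mathcal F(y)}\Big|\frac1{\sqrt N}\sum_{i=1}^Nv_f(X_i)\Big|,\qquad 
\bar\delta=\inf\big\{\delta>0:\ \omega(y)\le\sqrt{N\delta y}\ \text{ for all }y\ge\delta\big\}.$$
This is at most the fixed point used in [14] when the upper bound on $\omega$ there is of strictly concave type with exponent $1/2$.

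For convenience, $N$ is even and $\mathcal F$ is finite. No bound depends on the cardinality of $\mathcal F$; see Remark 2.2 for infinite classes.

### 1.3. Estimators with a truncation schedule.

Split the indices into halves $I_1,I_2$. For $f,g\in\mathcal F$ and $\lambda>0$, set
$$\widehat d^{(j)}_\lambda(f,g)=\frac2N\sum_{i\in I_j}\big[\ell(f(X_i'))-\ell(g(X_i'))\big]_\lambda,\qquad j=1,2 .$$
A *schedule* is a function $\Delta:(0,\infty)\to(0,\infty)$. It determines nested sets $\widehat{\mathcal F}(x)$, indexed by the resolutions $x\in\{2^j:j\in\mathbb Z\}$, as follows.

1. Let $\widehat\lambda$ be the largest of the levels $\Delta(x),\Delta(x)/2,\Delta(x)/4,\dots$ at which the two halves agree:
$$\big|\widehat d^{(1)}_\lambda(f,g)-\widehat d^{(2)}_\lambda(f,g)\big|\le x/5\quad\text{for all }f,g\in\widehat{\mathcal F}(4x).\tag{1.1}$$
Such a level exists, because (1.1) holds whenever $\lambda\le x/10$.

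2. Set
$$\widehat{\mathcal F}(x)=\Big\{f\in\widehat{\mathcal F}(2x):\ \widehat d^{(1)}_{\widehat\lambda}(f,g)\le 3x/2\ \text{ for all }g\in\widehat{\mathcal F}(2x)\Big\}.\tag{1.2}$$

Nothing is removed while $x$ exceeds all observed loss differences, and for such $x$ we put $\widehat{\mathcal F}(x)=\mathcal F$. The estimator $\widehat f_\Delta$ is any function that belongs to all nonempty sets $\widehat{\mathcal F}(x)$.

### 1.4. Overview of the main results and comparison to existing bounds.

The first result says that these estimators exhaust the possibilities.

**Theorem 1.1 (Informal).** *For every estimator $T$ there is a schedule $\Delta$ with the following property. Suppose that, on two-function problems in some tail model, $T$ has excess risk at most $\delta$ with probability $1-e^{-s}$ against $\mathcal O$ outliers, where $s+\mathcal O\le cN$. Then on every problem in that model, with the same probability and against the same number of outliers,*
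$$\mathcal E(\widehat f_\Delta)\le C(\bar\delta+\delta).$$

The schedule is the same for all models and all $s$ and $\mathcal O$. The tail models include Bernstein's condition, moment bounds of any order, exponential tails and their combinations. The proof gives explicit conditions on the schedule, so it also yields sharp rates.

**Theorem 1.2 (Informal).** *Let the losses have bounded central moments of order $p\ge2$, and put $k_N=N^{(p-2)/(2p-2)}$. One estimator has excess risk of order*
$$\bar\delta+\sqrt{\frac sN}+\Big(\frac{\mathcal O}N\Big)^{1-1/p}\ \text{ in general},\qquad \bar\delta+\frac{s+\mathcal O}N\ \text{ under Bernstein's condition},$$
*the latter for all $\mathcal O\le k_N$ and $s\le k_N\log N$. Conversely, let $\mathcal O\ge Ck_N$ or $s\ge Ck_N\log N$. Then every estimator that has the rate $N^{-1/2}$ on clean data has, under Bernstein's condition, worst-case excess risk at least of order*
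$$\Big(\frac{\mathcal O}N+\frac{s}{N\log(eN/s)}\Big)^{1-1/p}\gtrsim N^{-1/2}.$$

For $p=2$, a bounded number of outliers, or a polynomially small failure probability, already rules out fast rates for such an estimator. For $p=4$, the limits are $\mathcal O\asymp N^{1/3}$ and $s_{\max}\asymp N^{1/3}\log N$. By comparison, the regression example in [14] has $s_{\max}\asymp N^{1/4}$.

The closest earlier work is as follows.

1. Devroye, Lerasle, Lugosi and Oliveira [5] proved that no mean estimator is sub-Gaussian over a growing range of confidence levels when the variance is unknown. Our use of a rare large atom comes from their work. Related obstructions have recently been established for confidence intervals [7] and for heavy-tailed bandits [6]. These results concern particular requirements, whereas Theorem 1.1 describes the whole attainable region, for general function classes. Pairwise criteria for adaptation are familiar in Gaussian models [3].

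2. Each of the unknowns can be handled separately. When the model is known, Lepski's method [12] adapts to the confidence level and to the number of outliers [5, 8, 10]. When those two are known, the trimmed min-max estimator of Oliveira and Resende [16] for least squares needs no knowledge of the moments. Tournaments [13], including their recent iterated form [15], use prior information on the noise level. Our lower bounds show that some input of this kind is unavoidable.

3. The recursion (1.2) is iterated localization in the style of [9], and it extends the two-step construction of [14]. Criterion (1.1) borrows the maximal discrepancy of [1]. Here it is used to give a whole class the same tail bound as a single function, which concentration inequalities alone do not provide (Remark 2.2).

We make no claim that $\bar\delta$ is the best possible complexity term, and we do not address computation.

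## 2. Attainable guarantees for the excess risk.

### 2.1. Preliminaries.

We identify integrable real random variables with their laws. Write $u\prec v$ if $\mathbb E(|u|-t)_+\le\mathbb E(|v|-t)_+$ for all $t\ge0$. In that case $\mathbb E\Phi(|u|)\le\mathbb E\Phi(|v|)$ for every convex nondecreasing $\Phi$.

A *tail model* is a family $\mathcal V=(\mathcal V_y)_{y>0}$ of nonempty sets of such variables that satisfies the following assumption.

**Assumption 1.**

(i) If $u\prec v$ and $v\in\mathcal V_y$, then $u\in\mathcal V_y$.

(ii) $\mathcal V_y\subseteq\mathcal V_{b^2y}\subseteq b\,\mathcal V_y$ for all $b\ge1$.

A learning problem *belongs to* $\mathcal V$ if $v_f(X)\in\mathcal V_y$ for all $y>0$ and $f\in\mathcal F(y)$. Bernstein's condition is the model $\mathcal V_y=\{v:\mathbb Ev^2\le D^2y^\tau\}$. Any ball of $L_p$ or of an Orlicz space is a model that does not depend on $y$. Intersections of models are models.

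All lower bounds use the *binary problem*, in which $X=W$ is real, $\ell(x)=x_+$, and $\mathcal F$ consists of the maps $w\mapsto\pm w$. The two risks differ by $\mathbb EW$. An estimator is therefore a possibly randomized guess of the sign of $\mathbb EW$, and a wrong guess costs $|\mathbb EW|$.

A *guarantee* is a quadruple $(\mathcal V,s,\mathcal O,\delta)$ with $2\le s\le N$, $0\le\mathcal O\le N$ and $\delta>0$. An estimator *meets* it if
$$\Pr\big(\mathcal E(\widehat f)>\delta\big)\le e^{-s}$$
for every binary problem in $\mathcal V$ and every adversary who changes at most $\mathcal O$ points.

The next definition contains the characterization. Let $K\ge1$ and $y>0$, and put $r=Ny/s$. A number $\lambda>0$ *fits* the guarantee at $y$ with constant $K$ if, for all $v\in\mathcal V_y$,
$$\mathbb E\min\big(v^2/r,\ |v|\big)\le Ky,\tag{a}$$
$$\mathbb E(|v|-\lambda)_+\le Ky,\tag{b}$$
$$\lambda(1+\mathcal O)\le KNy,\tag{c}$$
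$$\mathbb E\exp\Big(\frac{(|v|\wedge\lambda-r)_+}{Kr}\Big)\le1+\frac{Ks}N.\tag{d}$$
A function $\Lambda$ fits the guarantee if $\Lambda(y)$ fits it at every $y\ge\delta$.

Condition (a) does not involve $\lambda$ and is needed even by an estimator tuned to this one guarantee. Condition (b) bounds $\lambda$ from below, so that truncation creates little bias. Conditions (c) and (d) bound $\lambda$ from above, so that outliers and unlucky large observations do little harm.

### 2.2. Necessary conditions.

**Theorem 2.1.** *Let $\mathcal G$ be a family of guarantees such that any two of its members, equal or not, are met by a common estimator. Then some function $\Lambda$ with $\Lambda(y)\ge y$ fits every member of $\mathcal G$ with constant $K=2^{14}$.*

**Remark 2.1.**

1. The proof uses outliers only when the clean distribution is a point mass. It therefore applies to an adversary who can only insert points, as in [14]. The upper bounds below also cover that adversary, after the sample is randomly permuted.

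2. Convexity does not help. If a binary problem belongs to $\mathcal V$, then by Assumption 1 so does the problem with losses $tW_++(1-t)(-W)_+$, $t\in[0,1]$. Rounding $t$ turns an estimator for that problem into one for the binary problem and at most doubles the excess risk.

### 2.3. A complete class of estimators.

**Theorem 2.2.** *For every $K\ge1$ there are positive constants $b,c(K),C(K)$, depending only on $K$, with the following property. Given $\Lambda:(0,\infty)\to(0,\infty)$, let*
$$\Delta(x)=8x+2b\,\Lambda(8x/b^2).$$
*Suppose that $\Lambda$ fits $(\mathcal V,s,\mathcal O,\delta)$ with constant $K$ and that $s+\mathcal O\le c(K)N$. Then for every problem in $\mathcal V$ and every adversary who changes at most $\mathcal O$ points,*
$$\mathcal E(\widehat f_\Delta)\le C(K)(\bar\delta+\delta)\quad\text{with probability at least }1-e^{-s}.\tag{2.1}$$

Theorems 2.1 and 2.2 together give the main result.

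**Theorem 2.3.** *Let $\mathcal G$ be as in Theorem 2.1. There is one schedule $\Delta$ for which (2.1) holds, with an absolute constant, for every guarantee in $\mathcal G$ with $s+\mathcal O\le cN$.*

Theorem 1.1 is the case in which $\mathcal G$ consists of all guarantees met by $T$.

**Remark 2.2.**

1. On binary problems the term $\bar\delta$ can be dropped. Indeed, split a centered $v\in\mathcal V_\delta$ at the level $r$. By (a), its sample mean has expected absolute value at most $3K\delta$. Assumption 1(ii) then gives $\bar\delta\le9K^2\delta$.

2. The following example explains (1.1). Suppose that, with probability $1/N$, $X$ is uniform on a very large finite set. For each $k$-point subset, let $\mathcal F$ contain a function whose loss is lower by $\lambda$ on that subset. Each excess loss has negligible variance, and the expected supremum of the deviations is of order $\lambda/N$. Yet the supremum is about $k\lambda/N$ with probability about $e^{-1}/k!$. Thus (d) does not control the supremum. Comparing the two halves detects such samples and lowers the truncation level.

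3. Finiteness of $\mathcal F$ is used only to start and stop the recursion and to select a worst pair of functions. For a countable class whose excess losses have a finite, integrable envelope, stop at an arbitrarily small resolution $x_{\min}$. The same proof, with a pair within $x/20$ of the worst, gives (2.1) with $2x_{\min}$ added.

## 3. Examples.

### 3.1. Slow and fast rates under moment assumptions.

Fix $p\ge2$ and put $q=1-1/p$. Constants in this subsection may depend on $p$. Let $\mathcal B(D,\tau)$ be the model
$$\mathcal V_y=\{v:\ \mathbb Ev^2\le D^2y^\tau,\ \mathbb E|v|^p\le1\}.$$
Thus $\mathcal B(1,0)$ imposes only the moment bound, and $\mathcal B(1,1)$ adds Bernstein's condition as used in [14]. In [14] the moment bound is placed on the centered losses. That implies our bound up to a factor 2, and for binary problems the converse also holds up to a factor 2.

It is convenient to parametrize the truncation level by $k=Ny/\lambda$, which plays the role of the number of blocks in a median-of-means estimator. Define
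$$\bar k(y)=N\max\big(y^{2-\tau}/D^2,\ y^{1/q}\big).$$

**Lemma 3.1.** *Let $\mathcal V=\mathcal B(D,\tau)$, $\lambda\ge y$ and $k=Ny/\lambda$. If $\lambda$ fits $(\mathcal V,s,\mathcal O,\delta)$ at $y$ with constant $K$, then for some $A=A(K,p)\ge1$,*
$$s\min(D^2y^\tau,1)\le ANy^2,\qquad \frac1A\Big(1+\mathcal O+\frac s{\log(e+\bar k(y)/s)}\Big)\le k\le A\,\bar k(y).\tag{3.1}$$
*Conversely, (3.1) implies that $\lambda$ fits at $y$ with a constant $K=K(A,p)$.*

So each guarantee prescribes an interval for $k$ at each resolution $y\ge\delta$, and guarantees are compatible when these intervals intersect. Put
$$\varepsilon=\frac1N\Big(1+\mathcal O+\frac s{\log(eN/s)}\Big).$$

**Theorem 3.1.**

*(i) Let $\tau\le(p-2)/(p-1)$. If an estimator meets both $(\mathcal B(1,\tau),2,0,\delta_0)$ and $(\mathcal B(1,1),s,\mathcal O,\delta)$, then*
$$\max(\delta_0,\delta)\ge c\,\varepsilon^{q}.$$

*(ii) For every $\delta_0\ge0$ there is a schedule, depending only on $N$, $p$ and $\delta_0$, with the following property. For all $D$, $\tau$, $s\ge2$ and $\mathcal O$ with $s+\mathcal O\le cN$, we have $\mathcal E(\widehat f_\Delta)\le C(\bar\delta+\delta)$ with probability at least $1-e^{-s}$ in each of these cases:*

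| | Model | Restriction | $\delta$ |
|---|---|---|---|
| 1 | $\mathcal B(D,\tau)$ | none | $\delta_0+(D^2s/N)^{1/(2-\tau)}+((s+\mathcal O)/N)^q$ |
| 2 | $\mathcal B(D,\tau)$ | $s=2,\ \mathcal O=0$ | $\delta_0+(D^2/N)^{1/(2-\tau)}$ |
| 3 | $\mathcal B(1,1)$ | none | $\varepsilon^q$ |
| 4 | $\mathcal B(1,1)$ | $\varepsilon^q\le\delta_0$ | $(s+\mathcal O)/N$ |

**Remark 3.1.**

1. Theorem 1.2 is the case $\delta_0=BN^{-1/2}$ with $B$ constant. The condition $\varepsilon^q\le\delta_0$ then reads $N\varepsilon\le B^{1/q}k_N$. Since $k_N\le\sqrt N$, for a suitable $B$ it holds whenever $\mathcal O\le k_N$ and $s\le k_N\log N$. Cases 1 and 4 give the upper bounds. Conversely, if $\mathcal O\ge C(B)k_N$ or $s\ge C(B)k_N\log N$, then $c\varepsilon^q>\delta_0$, and part (i) with $\tau=0$ gives $\delta\ge c\varepsilon^q$. Case 3 matches this bound. The best possible rate therefore jumps at $\mathcal O\asymp k_N$, from $k_N/N$ to $N^{-1/2}$.

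2. By Chebyshev's inequality, ordinary empirical risk minimization meets $(\mathcal B(1,\tau),2,0,(e^2/N)^{1/(2-\tau)})$ for every $\tau$. Consider any estimator that does the same up to a constant factor. Part (i) with $\tau=(p-2)/(p-1)$ shows that its rate on $\mathcal B(1,1)$ is at least $c\varepsilon^q$ once $\mathcal O\ge C$ or $s\ge C\log N$. Cases 2 and 3 with $\delta_0=0$ show that this is attained. For $p=4$, the term $(\mathcal O/N)^{3/4}$ in [14, Theorem 1.1] is thus optimal among estimators that adapt to $\tau$ on clean data. It can also be achieved without knowing $\mathcal O$.

### 3.2. Unknown Bernstein constant.

The bound of [14, Theorem 1.2] is linear in $s$ over a growing range, with a constant that depends on the problem. We show that this requires a known bound on $D$, even for sub-Gaussian losses.

Let $\mathcal U$ be a set of variables that is closed under $\prec$ and is not bounded in $L_\infty$. Let $\mathcal U(D)$ be the model $\mathcal V_y=\{v\in\mathcal U:\mathbb Ev^2\le D^2y\}$.

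**Theorem 3.2.**

*(i) Let $C(\cdot)$ be any positive function and let $s_{\max}(N)\to\infty$. No sequence of estimators meets $(\mathcal U(D),s,0,C(D)s/N)$ for every $D$, all $N\ge N_0(D)$ and all $2\le s\le s_{\max}(N)$.*

*(ii) Let $h:[1,\infty)\to[1,\infty)$ be continuous, nondecreasing and unbounded. There is a schedule with the following property. For all $D$, $s\ge2$ and $\mathcal O$ with $s+\mathcal O\le cN$, under Bernstein's condition with parameters $(D,1)$,*
$$\mathcal E(\widehat f_\Delta)\le C\Big(\bar\delta+\frac{t\,h(t)}N\Big),\qquad t=\min\{u\ge s+\mathcal O:\ h(u)\ge D^2\},$$
*with probability at least $1-e^{-s}$.*

The price of not knowing $D$ is thus unbounded in $s$, but it can grow as slowly as one wishes.

## 4. Proofs of the main results.

### 4.1. Technical tools.

**Lemma 4.1.**

*(i) If $|u|\le|v|$, then $u\prec v$.*

*(ii) $(u-\mathbb Eu)/2\prec u$.*

*(iii) If the law of $u$ has density at most 2 with respect to the law of $v$, then $u/2\prec v$.*

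*(iv) If $|u|\le\lambda$ and $\mathbb E|u|\le\mathbb E(|v|-\lambda)_+$, then $u\prec v$.*

*Proof.* Part (i) is clear. The function $\Phi(z)=(|z|-t)_+$ is even and convex and vanishes at 0. Hence $2\Phi((u-\mathbb Eu)/2)\le\Phi(u)+\Phi(\mathbb Eu)$, and Jensen's inequality gives (ii). Also $\Phi(u/2)\le\Phi(u)/2$, which gives (iii). In (iv), $\mathbb E\Phi(u)=0$ for $t\ge\lambda$, while $\mathbb E\Phi(u)\le\mathbb E|u|\le\mathbb E\Phi(v)$ for $t<\lambda$. ∎

**Lemma 4.2.** *Suppose that one estimator meets $(\mathcal V,s,\mathcal O,\delta)$ and $(\mathcal V',s',\mathcal O',\delta')$, and let $y\ge\max(\delta,\delta')$. Let $P\in\mathcal V_y$ and $Q\in\mathcal V_y'$ be laws whose means satisfy $m_Q-m_P>4y$. Then*
$$\mathrm{KL}(Q\|P)\ge\frac s{2N}.$$

*Proof.* Let $W=(m_P+m_Q)/4-u/2$. If $u\sim P$, then $\mathbb EW>y$, and the binary problem belongs to $\mathcal V$ by Lemma 4.1(ii) and Assumption 1. If $u\sim Q$, then $\mathbb EW<-y$, and the problem belongs to $\mathcal V'$.

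On clean data, the guess "negative" therefore has probability at most $e^{-s}$ in the first case and at least $1-e^{-2}$ in the second. By the data processing inequality and $s\ge2$,
$$N\,\mathrm{KL}(Q\|P)\ge(1-e^{-2})s-\log2\ge s/2.\qquad∎$$

In the next two lemmas, $P_n$ is the empirical distribution of $n$ i.i.d. points and $\mathcal H$ is a finite class of integrable functions. The first is a standard consequence of Bousquet's form of Talagrand's inequality [2, Theorem 12.5].

**Lemma 4.3.** *Suppose that $|h|\le M$ and $\mathrm{Var}(h)\le V$ for all $h\in\mathcal H$. Let $Z=\max_h|(P_n-P)h|$. Then, with probability at least $1-e^{-t}$,*
$$Z\le2\,\mathbb EZ+\sqrt{2Vt/n}+3Mt/n.$$

**Lemma 4.4.** *If $\phi$ is 1-Lipschitz and $\phi(0)=0$, then*
$$\mathbb E\max_h|(P_n-P)\phi(h)|\le8\,\mathbb E\max_h|(P_n-P)h|+4n^{-1/2}\max_h|Ph|.$$

*Proof.* Symmetrization and the contraction principle [11, Theorem 4.12] bound the left side by $4\,\mathbb E\max_h|n^{-1}\sum_i\xi_ih(X_i)|$, where the $\xi_i$ are independent random signs. Write $h=(h-Ph)+Ph$ and desymmetrize the first part [2, Lemma 11.4]. ∎

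### 4.2. Proof of Theorem 2.1.

Put $K_0=2^{10}$ and fix $y>0$. Let $\mathcal G_y$ consist of the members of $\mathcal G$ with $\delta\le y$. Take $(\mathcal V,s,\mathcal O,\delta)\in\mathcal G_y$ and $v\in\mathcal V_y$, and put $r=Ny/s$.

**Step 1: condition (a).** We tilt by a clipped linear function, a device also used in [4]. Let $u$ be $|v|$ times an independent random sign, and let $h=[u/r]_1$. Let $A=\mathbb E\min(v^2/r,|v|)$. Then
$$\mathbb Eu=\mathbb Eh=0,\qquad\mathbb E\,uh=A,\qquad\mathbb Eh^2\le A/r.$$

Suppose that $A>16y$, and set $\theta=8y/A<1/2$. Let $Q$ and $P$ be the laws of $u/2$ after reweighting by $1+\theta h$ and $1-\theta h$, respectively. By Lemma 4.1(iii) both lie in $\mathcal V_y$, and their means are $\pm4y$. Apply Lemma 4.2 with the two guarantees equal, and bound the Kullback–Leibler divergence by the $\chi^2$ divergence:
$$\frac s{2N}\le\mathbb E\frac{4\theta^2h^2}{1-\theta h}\le\frac{8\theta^2A}r=\frac{512\,y}A\cdot\frac sN .$$
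Hence $A\le K_0y$ in all cases. This proves (a), and it also gives
$$\mathbb E(|v|-r)_+\le K_0y.\tag{4.1}$$

**Step 2: the choice of $\Lambda(y)$.** Let $\Lambda_0$ be the smallest $\lambda\ge0$ such that
$$\mathbb E(|v'|-\lambda)_+\le K_0y\quad\text{for all }(\mathcal V',s',\mathcal O',\delta')\in\mathcal G_y\text{ and all }v'\in\mathcal V'_y .$$
By (4.1), $\Lambda_0\le Ny$. Set $\Lambda(y)=\max(\Lambda_0,y)$. Condition (b) holds by construction. If $\Lambda(y)=y$, then (c) and (d) are immediate, because $\mathcal O\le N$ and $y\le r$.

Assume now that $\Lambda(y)=\Lambda_0$, and fix $0<\lambda<\Lambda_0$. There are a guarantee $(\mathcal V',s',\mathcal O',\delta')\in\mathcal G_y$ and $v'\in\mathcal V'_y$ with $\mathbb E(|v'|-\lambda)_+>K_0y$. By Lemma 4.1(iv),
$$\text{every law on }[0,\lambda]\text{ with mean }8y\text{ belongs to }\mathcal V'_y.\tag{4.2}$$
Let $T$ meet both this guarantee and $(\mathcal V,s,\mathcal O,\delta)$.

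**Step 3: condition (c).** Suppose that $\lambda\mathcal O>16Ny$, so that $\lambda>16y$. Let $u$ equal $\lambda$ with probability $8y/\lambda$ and 0 otherwise, and let $W=2y-u/2$. Then $\mathbb EW=-2y$. By (4.2) and Lemma 4.1(ii), this binary problem belongs to $\mathcal V'$. So $T$ guesses "positive" with probability at most $e^{-2}$ on an i.i.d. sample from $W$.

By Markov's inequality, with probability at least $1/2$ that sample has at most $\mathcal O$ entries different from $2y$. Each such sample is a permitted corruption of the constant sample from the problem $W\equiv2y$, which belongs to every model. Hence $T$ guesses "positive" with probability at least $(1-e^{-2})/2>e^{-2}$, a contradiction.

Letting $\lambda\uparrow\Lambda_0$, we obtain $\Lambda_0(1+\mathcal O)\le17Ny$.

**Step 4: condition (d).** Let $P$ be the law of
$$u=\frac{(|v|\wedge\lambda-r)_+}{K_0}.$$
Then $0\le u\le\lambda$ and $P\in\mathcal V_y$, and $\mathbb Eu\le y$ by (4.1). For $\theta\ge0$ put $\psi(\theta)=\log\mathbb Ee^{\theta u}\ge0$. Let $Q_\theta$ have density $e^{\theta u-\psi(\theta)}$ with respect to $P$. Its mean is $\psi'(\theta)$.

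If $\psi'(\theta)=8y$, then $Q_\theta\in\mathcal V'_y$ by (4.2), and Lemma 4.2 gives
$$\frac s{2N}\le\mathrm{KL}(Q_\theta\|P)=8y\theta-\psi(\theta)\le8y\theta .$$
This forces $\theta\ge1/(16r)$. Since $\psi'$ is continuous and $\psi'(0)\le y$, it follows that $\psi'<8y$ on $[0,1/(16r))$. Therefore
$$\mathbb E\exp\Big(\frac u{16r}\Big)\le\exp\Big(\frac s{2N}\Big)\le1+\frac sN .$$
Letting $\lambda\uparrow\Lambda_0$ proves (d) with $K=16K_0=2^{14}$. ∎

### 4.3. Proof of Theorem 2.2.

Choose $L=L(K)\ge K$ so large that
$$\pi:=\big(4+2\log_2(Ks)\big)e^{-Ls}\le e^{-2s}/49\quad\text{for all }s\ge2 .$$
The constants $b\ge1$, $c(K)\le1/L$ and $C_1\ge b^2$ are specified below. Let $x_0$ be the smallest resolution that is at least $C_1(\bar\delta+\delta)$. We show that, with probability at least $1-e^{-s}$,
$$\mathcal F(x)\subseteq\widehat{\mathcal F}(x)\subseteq\mathcal F(2x)\quad\text{at all resolutions }x\ge x_0.\tag{4.3}$$
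Then $\widehat{\mathcal F}(x_0)$ is nonempty and contains $\widehat f_\Delta$, so $\mathcal E(\widehat f_\Delta)\le2x_0$, as required.

Fix $x\ge x_0$. Put $y=8x/b^2\ge\delta$, $r=Ny/s$ and $\Lambda=\Lambda(y)$. All errors will be bounded by absolute multiples of
$$\eta=KL\,by+x\sqrt{\frac{L(s+\mathcal O)}N}+\sqrt{x\bar\delta}\ \le\ x\Big(\frac{8KL}b+\sqrt{L\,c(K)}+\frac1{\sqrt{C_1}}\Big).$$
We take $b$ and $C_1$ large and $c(K)$ small, so that each of these multiples is at most $x/40$.

Let $\lambda^\circ=8x+2b(\Lambda\wedge r)\le\Delta(x)$. Let $\mathcal D$ be the set of levels $2^{-i}\Delta(x)$, $i\ge0$, that are at least $\lambda^\circ$, and let $\lambda_*$ be the smallest of them. By (c), $\Lambda/r\le Ks$. Hence
$$|\mathcal D|\le1+\log_2(Ks),\qquad\lambda_*\le M:=16x+4br .$$

Write $P^{(j)}$ for the empirical distribution of the uncorrupted points $X_i$, $i\in I_j$. Write $d^{(j)}_\lambda$ for the statistic $\widehat d^{(j)}_\lambda$ computed from those points.

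**Step 1: deterministic bounds.** For $f,g\in\mathcal F(8x)$, write
$$w=\ell(f)-\ell(g)=\mu+v_f-v_g,\qquad\mu=\mathcal L(f)-\mathcal L(g),\qquad|\mu|\le8x .$$
By Assumption 1(ii), $v_f/b$ and $v_g/b$ belong to $\mathcal V_y$. Let $\phi(z)=(|z|-b(\Lambda\wedge r))_+$. Conditions (a) and (b) give $P\phi(v_f)\le Kby$. For $\lambda\in\mathcal D$, it follows that
$$\big|[w]_\lambda-w\big|\le\phi(v_f)+\phi(v_g),\qquad\big|P[w]_\lambda-\mu\big|\le2Kby .\tag{4.4}$$
By (c), the effect of the outliers at any level $\lambda\le\Delta(x)$ satisfies
$$\big|\widehat d^{(j)}_\lambda-d^{(j)}_\lambda\big|\le\frac{4\Delta(x)\mathcal O}N\le8Kby+\frac{32x\mathcal O}N\le\frac x{20}.\tag{4.5}$$

**Step 2: the favorable event.** For each $\lambda\in\mathcal D$, let $(f_\lambda,g_\lambda)$ maximize $|d^{(1)}_\lambda-\mu|$ over pairs in $\mathcal F(4x)$. This pair depends only on the uncorrupted first half. Let $\Theta_x$ be the event that both of the following hold:

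* $|d^{(j)}_{\lambda_*}-\mu|\le x/20$ for $j=1,2$ and all pairs in $\mathcal F(8x)$;
* $|d^{(2)}_\lambda-\mu|\le x/20$ for the pair $(f_\lambda,g_\lambda)$, for each $\lambda\in\mathcal D$.

Suppose that $\Theta_x$ occurs and that the inclusions (4.3) hold at $2x$ and $4x$. We show that they hold at $x$.

Since $\widehat{\mathcal F}(4x)\subseteq\mathcal F(8x)$, the first property and (4.5) show that $\lambda_*$ satisfies (1.1). Hence $\widehat\lambda\in\mathcal D$.

Since $\mathcal F(4x)\subseteq\widehat{\mathcal F}(4x)$, the pair $(f_{\widehat\lambda},g_{\widehat\lambda})$ satisfies (1.1) at the level $\widehat\lambda$. For this pair, the second property and (4.5) give
$$\big|d^{(1)}_{\widehat\lambda}-\mu\big|\le\frac x{20}+\frac x5+\frac x{20}+\frac x{20}=\frac{7x}{20}.$$
This is the worst pair, so the same bound holds for all pairs in $\mathcal F(4x)$. Another application of (4.5) gives $|\widehat d^{(1)}_{\widehat\lambda}-\mu|\le x/2$ for all pairs in $\widehat{\mathcal F}(2x)\subseteq\mathcal F(4x)$.

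Now apply (1.2). Every $f\in\mathcal F(x)$ is retained. Comparison with $g=f_*$ shows that every retained $f$ has $\mathcal E(f)\le2x$. This proves (4.3) at $x$.

The inclusions are trivial for all sufficiently large $x$. It remains to bound $\sum_{x\ge x_0}\Pr(\Theta_x^c)$.

**Step 3: an exponential bound.** Jensen's inequality and the definition of $\bar\delta$ give
$$\mathbb E\max_{f\in\mathcal F(8x)}|P^{(j)}v_f|\le\frac{2\omega(8x)}{\sqrt N}\le2\sqrt{8x\bar\delta}.\tag{4.6}$$
Apply Lemma 4.4 to the functions $w$ and the map $[\cdot]_{\lambda_*}$. It shows that $\mathbb E\max_w|(P^{(j)}-P)[w]_{\lambda_*}|\le C\eta$.

Since $br\le M$, every real $z$ satisfies $\min(b|z|,2M)^2\le2Mb\min(z^2/r,|z|)$. Together with (a), this gives
$$\mathrm{Var}\big([w]_{\lambda_*}\big)\le P\big([w]_{\lambda_*}-[\mu]_{\lambda_*}\big)^2\le P\min\big(|v_f|+|v_g|,\,2M\big)^2\le8MKby .$$
Also $MLs/N=16xLs/N+4Lby\le C\eta$. Lemma 4.3 with $t=Ls$, combined with (4.4), now shows that with probability at least $1-2e^{-Ls}$,
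$$\big|d^{(j)}_{\lambda_*}-\mu\big|\le C\eta\le\frac x{40}\quad\text{for }j=1,2\text{ and all pairs in }\mathcal F(8x).\tag{4.7}$$

For the larger levels we need only a bound for a single function. Let $u_f=\big((|v_f|/b)\wedge\Lambda-r\big)_+$. Since $|w|\le8x+2\max(|v_f|,|v_g|)$, every $\lambda\in\mathcal D$ satisfies
$$\big|[w]_\lambda-[w]_{\lambda_*}\big|\le\big(|w|\wedge\Delta(x)-\lambda^\circ\big)_+\le2b(u_f+u_g).\tag{4.8}$$
For a fixed $f\in\mathcal F(8x)$, condition (d) and Markov's inequality give
$$\Pr\Big(\sum_{i\in I_2}u_f(X_i)>Kr(L+K)s\Big)\le e^{-(L+K)s}\Big(1+\frac{Ks}N\Big)^{N/2}\le e^{-Ls}.$$
Outside this event, $P^{(2)}u_f\le4KLy$.

Condition on the uncorrupted first half, and apply this bound to $f_\lambda$ and $g_\lambda$ for each $\lambda\in\mathcal D$. By (4.8), with probability at least $1-2|\mathcal D|e^{-Ls}$, each of these pairs satisfies
$$\big|d^{(2)}_\lambda-d^{(2)}_{\lambda_*}\big|\le16KLby\le\frac x{40}.$$
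Together with (4.7), this shows that $\Pr(\Theta_x^c)\le\pi$.

**Step 4: summation over resolutions.** Let
$$Z_j=\max_{f\in\mathcal F(8x)}\Big(|P^{(j)}v_f|+\big|(P^{(j)}-P)\phi(v_f)\big|\Big).$$
The functions $v_f$ are centered, so Lemma 4.4 and (4.6) give $\mathbb EZ_j\le C\sqrt{x\bar\delta}$. By the first inequality in (4.4),
$$|d^{(j)}_\lambda-\mu|\le2Z_j+2Kby\le 2Z_j+\frac x{40}$$
for all $\lambda\in\mathcal D$ and all pairs in $\mathcal F(8x)$. Thus $\Theta_x$ occurs whenever $Z_1,Z_2\le x/80$, and $\Pr(\Theta_x^c)\le C\sqrt{\bar\delta/x}$.

For $x=2^mx_0$ and $C_1$ large, the last bound is at most $2^{-m/2}$. Combining it with Step 3,
$$\sum_{x\ge x_0}\Pr(\Theta_x^c)\le\sum_{m\ge0}\min\big(\pi,2^{-m/2}\big)\le\sqrt\pi\sum_{m\ge0}2^{-m/4}\le7\sqrt\pi\le e^{-s}.\qquad∎$$

## Appendix A. Remaining proofs.

We write $\xi_\alpha$ for a Bernoulli variable with mean $\alpha$.

### A.1. Proof of Lemma 3.1.

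Put
$$\nu^2=\min(D^2y^\tau,1),\qquad\lambda_0=\frac{Ny}{\bar k(y)}=\min\big(D^2y^{\tau-1},\,y^{-1/(p-1)}\big).$$
Then $r\ge y$, $\lambda/r=s/k$ and $r/\lambda_0=\bar k(y)/s$. Every $v$ with $\mathbb Ev^2\le y\lambda_0$ and $\mathbb E|v|^p\le y\lambda_0^{p-1}$ belongs to $\mathcal V_y$.

*Necessity.* Condition (a) for the constant variable $v=\nu$ gives $\nu^2\le K^2ry$, which is the first inequality in (3.1). Condition (c) gives $1+\mathcal O\le Kk$.

We next claim that, for any $\lambda'\ge y$,
$$\sup_{v\in\mathcal V_y}\mathbb E(|v|-\lambda')_+\le Ky\quad\Longrightarrow\quad\lambda_0\le16K^2\lambda'.\tag{A.1}$$
Otherwise, let $t=\lambda_0/(4K)>4K\lambda'$ and $v=t\,\xi_{4Ky/t}$. This variable belongs to $\mathcal V_y$, and $\mathbb E(v-\lambda')_+\ge2Ky$, a contradiction.

By (b), we may take $\lambda'=\lambda$ in (A.1), which gives $k\le16K^2\bar k(y)$. By (a), we may take $\lambda'=r$, which gives $\lambda_0\le16K^2r$.

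It remains to show that $z=\lambda/r$ is at most $A\log(e+r/\lambda_0)$. We may assume that $z\ge16K^2$, so that $\lambda\ge\max(\lambda_0,2r)$. The variable $\lambda\xi_\alpha$ with $\alpha=(y/\lambda)(\lambda_0/\lambda)^{p-1}$ belongs to $\mathcal V_y$. For this variable, (d) implies
$$e^{z/(2K)}-1\le Kz^p(r/\lambda_0)^{p-1}.$$
Hence $z/(2K)\le\log(1+Kz^p)+(p-1)\log(e+r/\lambda_0)$, and the bound on $z$ follows.

*Sufficiency.* Every $v\in\mathcal V_y$ has $\mathbb Ev^2\le\nu^2\le Ary$, which gives (a). Condition (c) is immediate. The moment bound that attains the minimum in $\lambda_0$ gives
$$\mathbb E(|v|-t)_+\le y\max\big(\lambda_0/t,\ (\lambda_0/t)^{p-1}\big),\qquad t>0.\tag{A.2}$$
Since $\lambda\ge\lambda_0/A$, this gives (b).

For (d), take $K\ge A$. By (3.1), $e^{\lambda/(Kr)}\le e+r/\lambda_0$. Using $e^a-1\le ae^a$, we see that the left side of (d) is at most
$$1+\frac{e+r/\lambda_0}{Kr}\,\mathbb E(|v|-r)_+ .$$
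If $r\ge\lambda_0$, the expectation is at most $y\lambda_0/r$ by (A.2). If $r<\lambda_0$, it is at most $\nu^2/r\le Ay$. In both cases the display is at most $1+4y/r=1+4s/N$. ∎

### A.2. Proof of Theorem 3.1.

(i) Let $y=\max(\delta_0,\delta)$. Since $\varepsilon\le3$, we may assume that $y\le1$. By Theorem 2.1 and Lemma 3.1, one number $k$ satisfies (3.1) for both guarantees.

For the first guarantee, $2-\tau\ge1/q$, so $\bar k(y)=Ny^{1/q}$. For the second, $\bar k(y)=Ny\le N$. Therefore
$$1+\mathcal O+\frac s{\log(e+N/s)}\le Ak\le A^2Ny^{1/q}.$$
The left side is at least $N\varepsilon/2$, and the claim follows.

(ii) Let $\Lambda(y)=Ny/k(y)$, where $k(y)$ is the projection onto $[1,N]$ of $Ny$ if $y<\delta_0$, and of $Ny^{1/q}$ if $y\ge\delta_0$. By Lemma 3.1 and Theorem 2.2, it suffices to verify (3.1) for all $y\ge\delta$.

In cases 1 and 2, we have $y\ge\delta_0$ and $Ny^{2-\tau}/D^2\ge s/2\ge1$. This gives the first inequality in (3.1), and also
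$$k(y)\le\max(1,Ny^{1/q})\le\bar k(y).$$
The lower bound on $k(y)$ holds because $k(y)\ge s+\mathcal O$ in case 1 and $k(y)\ge1$ in case 2.

In cases 3 and 4, we have $Ny\ge1$ and $Ny\ge c(s+\mathcal O)$. In case 3 this uses the inequality $(z/\log(e/z))^q\ge cz$ for $0<z\le1$. The first inequality in (3.1) follows, as does $k(y)\le Ny\le\bar k(y)$. It remains to bound $k(y)$ from below.

If $y<\delta_0$, then $k(y)=\min(N,Ny)\ge c(s+\mathcal O)$, which is enough. If $y\ge\delta_0$, then $y\ge\varepsilon^q$ in both cases. Hence
$$k(y)\ge\frac{N\varepsilon}2,\qquad\frac{\bar k(y)}s\ge\frac{N\varepsilon^q}s\ge\frac{(N/s)^{1/p}}{\log(eN/s)} .$$
The second bound gives $\log(e+\bar k(y)/s)\ge c\log(eN/s)$. The first then gives the required lower bound on $k(y)$. ∎

### A.3. Proof of Theorem 3.2.

(i) Because $\mathcal U$ is unbounded in $L_\infty$ and closed under $\prec$, for each $t>0$ it contains $t\xi_\alpha$ for all sufficiently small $\alpha$.

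Suppose that the estimators exist. Fix $D$, and then fix $s\ge2$ with $C(1)s\ge2C(D)$. Let $y=C(1)s/N$, which tends to 0 as $N\to\infty$. For large $N$, Theorem 2.1 gives a level $\Lambda$ that fits both
$$(\mathcal U(D),2,0,2C(D)/N)\quad\text{and}\quad(\mathcal U(1),s,0,y)$$
at $y$, with $K=2^{14}$.

Put $\lambda=D^2/(8K)$. The variable $2\lambda\,\xi_{2Ky/\lambda}$ has second moment $D^2y$, so it belongs to $\mathcal U(D)_y$ for large $N$. Condition (b) for this variable forces $\Lambda\ge\lambda$.

Similarly, $\lambda\,\xi_{y/\lambda^2}$ belongs to $\mathcal U(1)_y$ for large $N$. Condition (d) for the second guarantee, in which $r=C(1)$, gives
$$\exp\Big(\frac{(\lambda-r)_+}{Kr}\Big)-1\le\frac{K\lambda^2}r .$$
Since $r$ does not depend on $D$, this fails for large $D$.

(ii) Let $k(y)$ be the largest $k\in[1,N]$ with $k\,h(k)\le Ny$, or 1 if there is none. Put $\Lambda(y)=Ny/k(y)$, and let $y\ge t\,h(t)/N$.

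Then $k(y)\ge\min(t,N)\ge s+\mathcal O$. This gives (c). It also gives $\Lambda(y)\le r$, and hence (d).

Moreover, $k(y)D^2\le Ny$. If $k(y)\ge t$, this follows from $h(k(y))\ge D^2$. If $k(y)<t$, it follows from $tD^2\le t\,h(t)$. Thus $D^2\le\Lambda(y)\le r$, and (a) and (b) follow from $\mathbb Ev^2\le D^2y$.

So $\Lambda$ fits with $K=1$ and $\delta=t\,h(t)/N$, and Theorem 2.2 applies. ∎
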